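# When Do Periodic Data Become Easy? Sharp Record Lengths for Order-Blind Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of periodic signals are the usual example of easy data for independent component analysis (ICA). We determine how long such a mixture must be observed by an algorithm that, like the standard ones, ignores the order of the samples. The sources have pairwise coprime periods, worst-case waveforms, bounded fourth moments and absolute excess kurtosis above a small constant. In every fixed dimension $d\ge2$, the critical length is, up to constants, the product of the $\min(d,4)$ largest periods. Below it, two mixtures with very different mixing matrices can be reorderings of each other, up to adversarial noise that vanishes as the periods and the record grow. Above it, a polynomial-time algorithm has error $O(p_1p_2/T+\eta)$, where $p_1,p_2$ are the two largest periods, $T$ is the length and $\eta$ is a small noise level. If the $k$th cumulant replaces the kurtosis, the periods are of order $P$ and $d$ is large enough, the critical length is $P^{\lfloor k/2\rfloor+2}$. The noise is essential: without it, $dP^2$ unordered samples determine the mixing matrix.

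## 1 Introduction

In independent component analysis one observes $x(t)=As(t)+\varepsilon(t)$ for $t=1,\dots,T$ and tries to recover the nonsingular $d\times d$ matrix $A$. Huang, György and Szepesvári [2015a,b] asked why this works for deterministic periodic sources. Their answer is an error bound in terms of the "niceness" of the empirical distribution of the data. Sources with coprime periods are perfectly nice over a full common period, so they eventually become easy.

The wait can be long. Take the four tones $s_a(t)=\sqrt2\cos(2\pi\omega_at)$ with frequencies $5/7$, $2/9$, $7/10$ and $4/11$. Any two are exactly independent over a window of at most 110 samples. But the frequencies add up to $2+1/6930$, so $s_1s_2s_3s_4$ contains the slow beat $\frac12\cos(2\pi t/6930)$.

Do such beats trouble only fourth-moment methods? Could another contrast function, or a better measure of niceness, succeed as soon as the sources are pairwise independent? And once separation is possible, must the error decay as slowly as the beat averages out?

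For worst-case waveforms and vanishing noise, the answer to all three questions is no. We arrange the beats so that the entire empirical distribution acquires, approximately, a symmetry that does not respect the sources. No analysis based on empirical distributions can then succeed earlier than that of Huang et al., beyond a constant factor. After that point, we improve their dependence on the periods from a product of four to a product of two.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$. The $a$th column of $A$ is $A_a$, the standard basis vectors are $e_a$, and $J$ is the all-ones matrix. The standard Gaussian law in any dimension is $\gamma$, and we identify laws with their densities.

For $y:[T]\to\mathbb R^d$, let $\nu^{(y)}$ be its empirical distribution and let $\|y\|_{T,k}=(\frac1T\sum_t\|y(t)\|_2^k)^{1/k}$. The reconstruction error is
$$\operatorname{err}(\hat A,A)=\min_{\pi}\max_a\min_{c\in\mathbb R}\|c\hat A_{\pi(a)}-A_a\|_2,$$
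where $\pi$ ranges over permutations of $[d]$.

Throughout, $d\ge2$ and the periods $p_1>\dots>p_d\ge2$ are pairwise coprime integers. We put $p_S=\prod_{a\in S}p_a$ and $\Pi_j=p_1\cdots p_{\min(j,d)}$.

## 2 Main Results

Fix an integer $k\ge3$. The setting of Huang et al. is $k=4$. Let $\mathcal S(\kappa,B)$ consist of the signals $s:\mathbb Z\to\mathbb R^d$ such that each $s_a$ has period $p_a$ and, over one period,

- has mean 0 and variance 1;
- has $k$th absolute moment at most $B$;
- has $k$th cumulant $\kappa_a$ with $|\kappa_a|\ge\kappa$.

A possibly randomized algorithm is *order-blind* if it uses $x$ only through $\nu^{(x)}$. It may know $T$ and the periods. FastICA, JADE and the DICA algorithm of Huang et al. are order-blind.

Set
$$r=\min\big(d,\lfloor k/2\rfloor+2\big).$$
For $k\in\{3,4\}$ let $d_0=r$. For $k\ge5$ let $d_0$ be the smallest power of 4 that is at least $(k!)^4$.

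**Theorem 2.1.** *Let $d\ge d_0$, which is automatic for $k\le4$. There are constants $c,\kappa_0,B_0>0$ depending only on $k$, and $C$ depending only on $k$ and $d$, with the following property. For any pairwise coprime periods and any $T$ such that*
$$T\le c\,p_{d_0-r+1}\cdots p_{d_0}\qquad\text{and}\qquad n:=\min(T,p_d)\ge C,$$
*there are $s\in\mathcal S(\kappa_0,B_0)$, an orthogonal matrix $H$ and noise with $\|\varepsilon\|_{T,k}\le Cn^{-1/(d+4k)}$ such that*
$$(Hs(t)+\varepsilon(t))_{t\in[T]}\quad\text{is a reordering of}\quad(s(t))_{t\in[T]}.$$
*On one of the instances $(I,s,0)$ and $(H,s,\varepsilon)$, any given order-blind algorithm has error at least $0.3$ with probability at least $1/2$.*

For $k\le4$ the condition on the length is simply $T\le c\,\Pi_r$. The next theorem matches it.

**Theorem 2.2.** *Let $x=As+\varepsilon$ with $s\in\mathcal S(\kappa,B)$ and $\|\varepsilon\|_{T,k}\le\eta$, and let $\delta\in(0,1)$. There is a $C$, polynomial in $(d,B,1/\kappa,\|A\|_2,\|A^{-1}\|_2,1/\delta)$ for fixed $k$, such that if $T\ge C\,\Pi_r$ and $\eta\le1/C$, then with probability at least $1-\delta$ Algorithm 1 returns $\hat A$ with*
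$$\operatorname{err}(\hat A,A)\le C\Big(\frac{p_1p_2}{T}+\eta\Big).$$
*The algorithm is order-blind, takes only $x$ and $k$ as input, and runs in polynomial time for fixed $k$.*

To combine the theorems, fix $d\ge d_0$, $\kappa\le\kappa_0$, $B\ge B_0$ and a small $\eta>0$. Let $A$ be orthogonal, let the periods lie in $[P/2,P]$, and let $P$ and $T$ be large. The best worst-case error of an order-blind algorithm is of order 1 when $T$ is below a small multiple of $P^r$. It is of order $\eta$ when $T$ is above a large multiple of $P^r$. Order $\eta$ is unavoidable, because the noise can hide a rotation by an angle of that order.

For $k=4$, the bound of Huang et al. [2015a, Theorem 2.1] gives error $O(\Pi_4/T+\eta)$ on this class, by (4) below. It therefore becomes informative at the optimal length, while its first term can be reduced by the factor $p_3p_4$ when $d\ge4$. Their theorem also tolerates large Gaussian noise, which Theorem 2.2 does not address.

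The lower bound applies to every niceness measure built from empirical distributions, even for algorithms that look at the order.

**Corollary 2.3.** *Suppose an algorithm guarantees $\operatorname{err}(\hat A,A)\le\Phi(A,\nu^{(s,\varepsilon)})$ with probability greater than $1/2$, for all $A$ and all arrays $s,\varepsilon$ of length $T$. Then $\Phi\ge0.3$ on one of the two instances of Theorem 2.1.*

*Proof.* Sorting the input first makes the algorithm order-blind. It also preserves the guarantee, since a common reordering of $s$ and $\varepsilon$ preserves $\nu^{(s,\varepsilon)}$. ∎

Finally, the noise cannot be removed from Theorem 2.1.

**Theorem 2.4.** *Let $A,A'$ be nonsingular. Let each of $s,s'$ have nonconstant components with pairwise coprime periods at most $P$. If $T\ge dP^2$ and $\{As(t):t\in[T]\}=\{A's'(t):t\in[T]\}$, then $A$ and $A'$ have the same columns up to scale and order.*

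## 3 A "Hard" Periodic Mixture

We first construct a law that is $(r-1)$-wise independent and invariant under $H$. Its density relative to a product law is a finite sum of small product terms. We then produce each term by a separate beat, and finally round the result to deterministic waveforms.

### 3.1 A Law with a Hidden Symmetry

In this subsection $d=d_0$. Let
$$H=\tfrac15\begin{pmatrix}3&4\\4&-3\end{pmatrix}\ \text{ if }d=2,\qquad H=\tfrac2dJ-I\ \text{ if }d\in\{3,4\}.$$
For $k\ge5$, let $H$ be the $d\times d$ Kronecker power of the $4\times4$ matrix $\frac12J-I$. In every case $H$ is rational, symmetric and orthogonal, and $|H_{ab}|\le4/5$.

Let $X$ be the set of vectors with at most $m=r-1$ nonzero coordinates. All trigonometric polynomials below have rational frequencies. Call a function *extendable* if it agrees on $X$ with a real trigonometric polynomial $f$ satisfying $f\circ H=f$. The extendable functions form an algebra.

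**Lemma 3.1.** *There is a real univariate trigonometric polynomial $\psi_\theta$, depending polynomially on a parameter $\theta$, such that $\psi_0=1$, $\psi_\theta(z)=1+\theta z^k+O(z^{k+1})$, and the coefficient of every power of $\theta$ in $\prod_a\psi_\theta(u_a)$ is extendable.*

*Proof.* We treat $k\le4$ here and $k\ge5$ in Section 3.4.

*Case $d=2$.* With $v=Hu$, take
$$\psi_\theta(z)=1+\tfrac{25}{12}\theta\sin\tfrac{3z}5\sin\tfrac{4z}5\sin^{k-2}z,\qquad f(u)=\sin v_1\sin v_2\,(\sin^{k-2}u_1-\sin^{k-2}u_2).$$
On the two axes $f\circ H$ vanishes, and $\psi_\theta(u_1)\psi_\theta(u_2)=1+\frac{25}{12}\theta(f+f\circ H)$.

*Case $d=3$.* Take $\psi_\theta(z)=1+\theta\sin^kz$. The map $H$ fixes $w=u_1+u_2+u_3$ and negates each $u_a-w/3$. Hence
$$R_b=\sum_a\cos\big(b(u_a-w/3)\big)-\cos(bw/3)$$
is invariant. A point of $X$ has coordinates $w/2+z$, $w/2-z$, $0$ in some order, and there $R_b=2\cos(bw/6)\cos(bz)$. It follows that
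$$\cos z=R_{1/2}^2-R_1/2-1-\cos(w/6)$$
is extendable. The product $\psi_\theta(w/2+z)\psi_\theta(w/2-z)$ is even in $z$ and has integer frequencies in $z$. It is therefore a polynomial in $\cos z$ whose coefficients are trigonometric polynomials in $w$.

*Case $d=k=4$.* Take $\psi_\theta(z)=1+\theta\sin^4z$. It suffices to show that the elementary symmetric polynomials $E_1,\dots,E_4$ in the $\cos u_a$ are extendable.

The map $H$ permutes the 24 vectors $\pm e_a\pm e_b$ with $a\ne b$. It also permutes the 8 vectors $\frac12(\pm1,\pm1,\pm1,\pm1)$ with an even number of minus signs. Summing $e^{i\xi^\top u}$ over $\xi$ in each set shows that $E_2$ and
$$R=4\prod_a\cos(u_a/2)+4\prod_a\sin(u_a/2)$$
are invariant. The odd sign patterns give $E_1\circ H=4\prod_a\cos(u_a/2)-4\prod_a\sin(u_a/2)$. On $X$ the product of sines vanishes, so
$$E_1=E_1+E_1\circ H-R,\qquad\prod_a(1+\cos u_a)=R^2,\qquad\prod_a(1-\cos u_a)=0.$$
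The right-hand sides are invariant. Thus $E_1$, $E_4+E_3$ and $E_4-E_3$ are extendable. ∎

**Lemma 3.2.** *For small $\theta>0$ there is a density $\mu\le2\gamma$ on $\mathbb R$ with mean 0, variance 1 and $k$th cumulant $k!\theta$, and an $H$-invariant probability density*
$$q=\mu^{\otimes d}\cdot\Big(1+\sum_{l=1}^L\alpha_lY_l\Big),\qquad Y_l(y)=\prod_{a\in S_l}g_{l,a}(y_a).\tag{1}$$
*Here $|S_l|\ge r$, $|g_{l,a}|\le1$, $\int g_{l,a}\,d\mu=0$ and $\alpha_l=O(\theta)$. The number $L$ and the sets $S_l$ do not depend on $\theta$.*

*Proof.* By Lemma 3.1 there are finitely many real trigonometric polynomials $G_j$ that vanish on $X$ and make
$$\Psi_\theta(u)=\prod_a\psi_\theta(u_a)+\sum_{j\ge1}\theta^jG_j(u)$$
invariant. Expand $G_j$ into products of real univariate trigonometric polynomials, and split each factor $f$ as $f(0)+(f-f(0))$. This writes $G_j$ as a sum of terms $\prod_{a\in S}f_a(u_a)$ with $f_a(0)=0$.

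The terms with a given $S$ add up to $\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}G_j(u_{S'})$, where $u_{S'}$ has the coordinates outside $S'$ set to zero. This sum vanishes if $|S|\le m$. So only terms with $|S|\ge r$ are needed.

Let $\mathcal T$ be the linear map that multiplies $e^{i\xi^\top u}$ by $e^{\|\xi\|^2/2}$. It preserves realness, $H$-invariance and products of functions of separate variables. Also
$$\int e^{u^\top y}(\mathcal Tf)(y)\,\gamma(dy)=e^{\|u\|^2/2}f(u).$$
Put $\mu=\gamma\cdot\mathcal T\psi_\theta$ and $q=\gamma\cdot\mathcal T\Psi_\theta$. For small $\theta$ both multipliers lie in $[1/2,2]$, and the displayed identity at $u=0$ gives total mass 1.

The moment generating function of $\mu$ is $e^{z^2/2}\psi_\theta(z)$, which gives the stated cumulants. The functions $\mathcal Tf_a/\mathcal T\psi_\theta$ are uniformly bounded and have $\mu$-mean $f_a(0)=0$. Rescaling them gives (1). ∎

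When $d>d_0$, we replace $q$ by $q\otimes\mu^{\otimes(d-d_0)}$ and $H$ by $H\oplus I$. Then (1) still holds, with $S_l\subseteq[d_0]$.

Call a nonempty set $\mathcal L$ of indices *disjoint* if the sets $S_j$, $j\in\mathcal L$, are pairwise disjoint. We enlarge the list in (1) to have one term $\prod_{j\in\mathcal L}Y_j$ for each disjoint set of original indices, giving the new terms coefficient 0. In the enlarged list, every disjoint $\mathcal L$ has an index $l(\mathcal L)$ with
$$\prod_{j\in\mathcal L}Y_j=Y_{l(\mathcal L)},\qquad S_{l(\mathcal L)}=\bigcup_{j\in\mathcal L}S_j.$$
The new length, still called $L$, is bounded in terms of $k$.

### 3.2 Isolating the Beats

We need a slow beat on each set $S_l$ and no accidental ones. This can be arranged for all coprime periods, whatever their arithmetic relations.

**Lemma 3.3.** *Let $c=3^{-Ld_0}/100$. Suppose $T\le cp_{S_l}$ for all $l$, and $n=\min(T,p_d)\ge1/c$. Then there are $\omega_{l,a}\in p_a^{-1}\mathbb Z$, for $a\in S_l$, and $\lambda_l\in(0,\frac1{8T}]$ such that:*

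*(i) $\sum_{a\in S_l}\omega_{l,a}\equiv\lambda_l\pmod1$ for every $l$.*

*(ii) If $\sigma_{l,a}\in\{0,\pm1\}$ and $a\mapsto\sigma_{l,a}$ is nonconstant on $S_l$ for some $l$, then $\sum_{l,a}\sigma_{l,a}\omega_{l,a}$ is at distance at least $cn/T$ from $\mathbb Z$.*

*Proof.* Let $c_{l,a}$ be the inverse of $p_{S_l}/p_a$ modulo $p_a$. Then $\sum_ac_{l,a}/p_a\equiv1/p_{S_l}\pmod1$. Choose independent integers $b_l$ uniformly from $[M_l]$, where
$$M_l=\lfloor p_{S_l}/(8T)\rfloor\ge p_{S_l}/(16T).$$
Set $\omega_{l,a}=b_lc_{l,a}/p_a$ and $\lambda_l=b_l/p_{S_l}$. Then (i) holds.

Fix a pattern $\sigma$ as in (ii), an index $l$ at which it is nonconstant, and some $a_0\in S_l$. Condition on all $b_j$ with $j\ne l$. Modulo 1,
$$\sum_a\sigma_{l,a}\omega_{l,a}\equiv b_l\zeta+\sigma_{l,a_0}\lambda_l,\qquad\zeta=\sum_{a\in S_l}(\sigma_{l,a}-\sigma_{l,a_0})\frac{c_{l,a}}{p_a}.$$
The reduced denominator of $\zeta$ is $Q=\prod_{a\in S_l}p_a/\gcd(p_a,\sigma_{l,a}-\sigma_{l,a_0})$. The factor at $a_0$ is 1, and some other factor is at least $p_d/2$. Hence $p_d/2\le Q\le p_{S_l}/p_d$.

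If (ii) fails for $\sigma$, then $b_l\zeta$ lies in a fixed arc of length $4cn/T$, because $cn\ge1$. This allows at most $4cnQ/T+1$ residues of $b_l$ modulo $Q$. Each has probability at most $1/Q+1/M_l$. The failure probability is therefore at most
$$\frac{4cn}T+\frac{4cnQ}{TM_l}+\frac1Q+\frac1{M_l}\le4c+64c+2c+16c=86c.$$
A union bound over at most $3^{Ld_0}$ patterns finishes the proof. ∎

### 3.3 Proof of Theorem 2.1

Since $S_l\subseteq[d_0]$ and $|S_l|\ge r$, we have $p_{S_l}\ge p_{d_0-r+1}\cdots p_{d_0}$. So Lemma 3.3 applies. Implied constants in this proof depend only on $k$ and $d$.

*Step 1: periodic laws whose average is nearly $q$.* For disjoint $\mathcal L$, put
$$\rho_{\mathcal L}=\frac1T\sum_{t=1}^T\prod_{j\in\mathcal L}2\cos(2\pi\lambda_jt).$$
All the angles lie in $[0,\pi/4]$, so $1\le\rho_{\mathcal L}\le2^{d_0}$. Define numbers $\beta_l$ by
$$\sum_{\mathcal L:\,l(\mathcal L)=l}\rho_{\mathcal L}\prod_{j\in\mathcal L}\beta_j=\alpha_l.\tag{2}$$
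The left side is $\rho_{\{l\}}\beta_l$ plus terms that involve only indices $j$ with $|S_j|<|S_l|$. Induction on $|S_l|$ therefore solves (2), with $|\beta_l|\le C_k\theta$ for a constant $C_k$ depending only on $k$.

Factor $\beta_l=\prod_{a\in S_l}\beta_{l,a}$ into real numbers of equal absolute value. Fix $\theta>0$, independently of $T$ and the periods, so small that $2\sum_l|\beta_{l,a}|\le1$ for all $a$. Then
$$\mu_{a,t}=\mu\cdot\Big(1+\sum_{l:\,a\in S_l}2\beta_{l,a}\cos(2\pi\omega_{l,a}t)\,g_{l,a}\Big)$$
is a probability density bounded by $4\gamma$, and it has period $p_a$ in $t$. Its average over a period is $\mu$, since (ii) and $|S_l|\ge2$ imply $\omega_{l,a}\notin\mathbb Z$.

Expand $\bigotimes_a\mu_{a,t}$, writing each cosine as two exponentials. The terms correspond to patterns $\sigma$ with at most one nonzero entry for each $a$.

- If $\sigma$ is nonconstant on some $S_l$, then (ii) and the geometric sum formula bound the time average of its exponential by $1/(2cn)$.
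- Every other nonzero pattern consists of a disjoint set $\mathcal L$ and one sign for each of its members. By (i), summing over the signs and averaging over $t$ gives $\rho_{\mathcal L}\prod_{j\in\mathcal L}\beta_jY_j$.

With (2), this yields the pointwise estimate
$$\Big|\frac1T\sum_{t=1}^T\bigotimes_a\mu_{a,t}-q\Big|=O(1/n)\,\gamma.\tag{3}$$

*Step 2: waveforms.* Draw $s_a(t)\sim\mu_{a,t}$ independently for $a\in[d]$ and $t\in[p_a]$, and extend periodically. Then $s(t)$ has law $\bigotimes_a\mu_{a,t}\le4^d\gamma$.

The vectors $s(t)$ and $s(t')$ are independent unless $t\equiv t'$ modulo some $p_a$. Such pairs make up a fraction at most $2d/n$ of $[T]^2$. For a Borel set $E$, the variance of $\nu^{(s)}(E)$ is thus $O(\gamma(E)/n)$. By (3),
$$\mathbb E\,|\nu^{(s)}(E)-q(E)|=O\big(\sqrt{\gamma(E)/n}\big).$$
The same bound holds for $\nu^{(Hs)}$, because $q$ and $\gamma$ are $H$-invariant.

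Partition $\mathbb R^d$ into cubes $E$ of side $h=n^{-1/(d+4k)}$. Since $\sum_E\sqrt{\gamma(E)}=O(h^{-d/2})$,
$$\mathbb E\sum_E|\nu^{(s)}(E)-\nu^{(Hs)}(E)|=O(h^{-d/2}n^{-1/2})=O(h^{2k}).$$
By Markov's inequality, some realization has all of the following properties:

- the last sum is $O(h^{2k})$;
- $\|s\|_{T,2k}=O(1)$;
- over one period, the first $k$ moments and the $k$th absolute moment of each $s_a$ are within $O(n^{-1/2})$ of those of $\mu$.

Match the points $s(t)$ to the points $Hs(t)$ inside each cube as far as possible, and match the rest arbitrarily. Pairs of the first kind are at distance $O(h)$. Pairs of the second kind make up a fraction $O(h^{2k})$. By Cauchy–Schwarz they contribute $O(h^k)$ to the mean $k$th power of the distance. Thus a reordering of $s$ equals $Hs+\varepsilon$ with $\|\varepsilon\|_{T,k}=O(h)$.

Now standardize each $s_a$ over its period. This changes $s$ by $O(n^{-1/2})$ in $\|\cdot\|_{T,k}$, which we absorb into $\varepsilon$. For large $n$ the result lies in $\mathcal S(\kappa_0,B_0)$, where $\kappa_0=k!\theta/2$ and $B_0=3\int|y|^k\gamma(dy)$. For a given $k$ there are at most three possible values of $d_0$, so $c$ and $\theta$ can be chosen to depend on $k$ alone.

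*Step 3: the error.* An order-blind algorithm has the same output law on both instances. The line through $e_1$ makes an angle of at least $\arccos(4/5)$ with every column of $H$. Half of this angle has sine $1/\sqrt{10}>0.3$. Hence no $\hat A$ has error below $0.3$ for both $I$ and $H$. ∎

### 3.4 Higher Cumulants

It remains to prove Lemma 3.1 for $k\ge5$. Now $d=d_0$, $m=\lfloor k/2\rfloor+1$, every entry of $H$ is $\pm d^{-1/2}$, and $H$ fixes the all-ones vector.

**Lemma 3.4.** *There are polynomials $F,F'$ vanishing on $X$ such that*
$$\sum_au_a^k-\sum_a(Hu)_a^k=F(u)+F'(Hu).$$

*Proof.* Let $W\subseteq(\mathbb R^d)^{\otimes k}$ be spanned by the tensors $e_{a_1}\otimes\dots\otimes e_{a_k}$ with at most $m$ distinct indices. Define $W'$ in the same way from the columns $H_a$. We show that
$$\Delta=\sum_ae_a^{\otimes k}-\sum_aH_a^{\otimes k}$$
is orthogonal to $W\cap W'$. Then $\Delta\in W^\perp+W'^\perp$, and pairing with $u^{\otimes k}$ proves the lemma.

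For a two-element set $e\subseteq[k]$, let $P_e$ be the orthogonal projection onto the tensors whose two indices in $e$ agree in the basis $(e_a)$. Let $Q_e$ be the corresponding projection for the basis $(H_a)$. The $P_e$ commute with each other, as do the $Q_e$. Put $\iota=\sum_ae_a^{\otimes2}=\sum_aH_a^{\otimes2}$. Direct computation with $H_{ab}^2=1/d$ gives:

- If $e\cap e'=\emptyset$, then $P_e$ and $Q_{e'}$ commute.
- $P_eQ_e=Q_eP_e$ acts as $\iota\iota^\top/d$ on the two factors in $e$.
- If $|e\cap e'|=1$, then $P_eQ_{e'}P_e=P_e/d$, so $\|P_eQ_{e'}\|=d^{-1/2}$.

An *edge* of a partition of $[k]$ is a pair inside one block. For partitions $\pi,\sigma$, let $U_{\pi\sigma}$ be the space fixed by $P_e$ for all edges of $\pi$ and by $Q_e$ for all edges of $\sigma$. Let $V_{\pi\sigma}$ be the orthogonal complement, within $U_{\pi\sigma}$, of the sum of the spaces $U_{\pi'\sigma'}$ over strictly coarser pairs. By induction, $U_{\pi\sigma}$ is the sum of the $V_{\pi'\sigma'}$ over all equal or coarser pairs.

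*The spaces $V_{\pi\sigma}$ are linearly independent.* Take unit vectors $f\in V_{\pi\sigma}$ and $f'\in V_{\pi'\sigma'}$ from distinct pairs. By symmetry we may assume that $\pi'$ has an edge $e$ that $\pi$ lacks. Then $|\langle f,f'\rangle|\le\|P_ef\|$.

If $e$ meets an edge of $\sigma$ in exactly one point, then $\|P_ef\|\le d^{-1/2}$. Otherwise $P_e$ commutes with all the projections defining $U_{\pi\sigma}$. In that case $P_ef$ lies in the space $U$ of a strictly coarser pair, so $\|P_ef\|^2=\langle f,P_ef\rangle=0$.

There are at most $(k!)^2\le\sqrt d$ pairs. Any Gram matrix of unit vectors from distinct spaces is therefore strictly diagonally dominant, which proves independence.

*The intersection.* The space $W$ is the sum of the $V_{\pi\sigma}$ in which $\pi$ has at most $m$ blocks, and $W'$ is the analogous sum for $\sigma$. By independence, it suffices to prove $\Delta\perp U_{\pi\sigma}$ when both partitions have at most $m$ blocks.

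Let $0\ne f\in U_{\pi\sigma}$. No edge of $\pi$ can meet an edge of $\sigma$ in exactly one point. So if non-singleton blocks of $\pi$ and $\sigma$ intersect, they are equal and have size 2. Each such common block contributes a factor $\iota$ to $f$.

Remove these factors, leaving a tensor $f_0$ of order $k_0$. Then
$$\langle\Delta,f\rangle=\Big\langle\sum_ae_a^{\otimes k_0}-\sum_aH_a^{\otimes k_0},\,f_0\Big\rangle.$$
If $k_0\le2$, the two sums are equal.

If $k_0\ge3$, each remaining partition has at most $\lfloor k_0/2\rfloor+1<k_0$ blocks, and hence at most $\lfloor k_0/2\rfloor$ singletons. Every position is a singleton in at least one of the two partitions. So $k_0$ is even, and each partition has exactly one non-singleton block. These two blocks are complementary and have size $k_0/2$.

Up to the order of the factors, $f_0$ is thus a combination of tensors $e_a^{\otimes k_0/2}\otimes H_b^{\otimes k_0/2}$. Both sums pair with such a tensor to give $H_{ab}^{k_0/2}$. ∎

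*Proof of Lemma 3.1 for $k\ge5$.* Work in the ring of complex trigonometric polynomials, and let $\mathcal I(Z)$ be the ideal of those vanishing on a set $Z$. Put $\mathfrak m=\mathcal I(\{0\})$ and $N=\binom dm^2$. We first show that every $f=O(\|u\|^N)$ in this ring lies in $\mathcal I(X)+\mathcal I(HX)$.

Let $V,V'$ be coordinate subspaces of dimension $m$. Every $m\times m$ submatrix of $H$ has norm at most $m/\sqrt d<1$, so $V\cap HV'=\{0\}$. Each rational $\xi$ is therefore a sum of rational vectors $\xi_1\perp V$ and $\xi_2\perp HV'$. The identity
$$e^{i\xi^\top u}-1=(e^{i\xi_1^\top u}-1)e^{i\xi_2^\top u}+(e^{i\xi_2^\top u}-1)$$
gives $\mathfrak m\subseteq\mathcal I(V)+\mathcal I(HV')$.

Multiply these inclusions over all $N$ pairs $(V,V')$. Each resulting term contains either every $\mathcal I(V)$ or every $\mathcal I(HV')$ as a factor. Hence $\mathfrak m^N\subseteq\mathcal I(X)+\mathcal I(HX)$.

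Up to a unit, $f$ is a polynomial in the local coordinates $e^{iu_a/D}-1$ for some integer $D$. If $f=O(\|u\|^N)$, all its monomials have degree at least $N$, so $f\in\mathfrak m^N$. This proves the claim.

Truncate the arcsine series to get a real polynomial $\phi$ in $\sin z$ with $\phi(z)=z+O(z^N)$. Set
$$\psi_\theta=\sum_{j<N}\frac{(\theta\phi^k)^j}{j!}.$$
The coefficient of $\theta^j$ in $\prod_a\psi_\theta(u_a)$ is
$$\Psi_j=\frac1{j!}\Big(\sum_au_a^k\Big)^j+O(\|u\|^N).$$
A difference of $j$th powers is divisible by the difference of the bases. So Lemma 3.4 gives polynomials $F_j,F_j'$ vanishing on $X$ with
$$\Psi_j-\Psi_j\circ H=F_j+F_j'\circ H+O(\|u\|^N).$$

Applying $\phi$ to each argument turns $F_j$ and $F'_j$ into elements of $\mathcal I(X)$ and changes them by $O(\|u\|^N)$. By the claim, and after taking real parts,
$$\Psi_j-\Psi_j\circ H=G+G'\circ H$$
with real $G,G'\in\mathcal I(X)$. The left side changes sign under $H$. It follows that $\Psi_j-(G-G')/2$ is $H$-invariant, and it equals $\Psi_j$ on $X$. ∎

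## 4 Separation from Long or Exact Records

### 4.1 An Algorithm That Meets the Threshold

The algorithm first finds a rough solution from cumulant entries that involve at most $r$ sources. It then runs a fixed-point iteration whose final error depends only on entries that involve two. Let $h=1$ for odd $k$ and $h=2$ for even $k$.

**Algorithm 1**

*Input:* $x(t)$ for $t\in[T]$, and $k$. *Output:* an estimate $\hat A$.

1. Compute the empirical covariance $\hat\Sigma$ of $x$ and the empirical $k$th cumulant tensor $K$ of $\hat\Sigma^{-1/2}x$.
2. Draw a standard Gaussian tensor $\Gamma\in(\mathbb R^d)^{\otimes h}$.
3. Contract $h$ indices of $K$ with $\Gamma$ and take traces over $(k-2-h)/2$ further pairs of indices. Compute the eigenvectors $u_1,\dots,u_d$ of the resulting matrix $M$.
4. For each $a$, repeat $\lceil\log_2T\rceil$ times: replace $u_a$ by $K(u_a,\dots,u_a,\cdot)$, normalized to unit length.
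5. Return the columns $\hat A_a=\hat\Sigma^{1/2}u_a$.

For fixed $k$, this takes $O(d^kT+d^{k+1}\log T)$ arithmetic operations and two symmetric eigendecompositions.

*Proof of Theorem 2.2.* Implied constants are polynomial in the parameters listed in the theorem. Put $\tau_j=\Pi_j/T+\eta$, and let $\bar\mu$ be the product of the one-period laws of the sources.

Let $f$ be a monomial of degree at most $k$ in the variables indexed by $S$. The sequence $f(s(t))$ has period $p_S$. By the Chinese remainder theorem its mean over a period is $\int f\,d\bar\mu$, and by Hölder's inequality its mean absolute value is at most $B$. Only the last incomplete period causes an error, so
$$\Big|\int f\,d\nu^{(s)}-\int f\,d\bar\mu\Big|\le\frac{2Bp_S}T.\tag{4}$$
All empirical moments of $s$ up to order $k$ are also at most $2B$ in absolute value, because $T\ge p_1$.

By (4), $\hat\Sigma=AA^\top+O(\tau_2)$. Hence $\hat\Sigma^{-1/2}A=U+O(\tau_2)$ for an orthogonal $U$, and $\|\hat\Sigma^{-1/2}x-Us\|_{T,k}=O(\tau_2)$. Steps 2–4 are orthogonally equivariant in distribution, so we work in the basis $U$.

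A cumulant entry is a polynomial in moments of the variables that it involves. Consequently all entries of $K$ are $O(1)$, and
$$K_{a_1\dots a_k}=\kappa_{a_1}\mathbf 1\{a_1=\dots=a_k\}+O(\tau_j)\tag{5}$$
whenever at most $j$ of the indices are distinct, for any $j\ge2$.

The entries used in Step 3 have at most $2+h+(k-2-h)/2=\lfloor k/2\rfloor+2$ distinct indices. Therefore
$$M=\operatorname{diag}(\kappa_a\Gamma_{a\dots a})+O(\tau_r\|\Gamma\|_F).$$
By Markov's inequality, $\|\Gamma\|_F\le d\sqrt{2/\delta}$ with probability at least $1-\delta/2$. The numbers $\kappa_a\Gamma_{a\dots a}$ are independent Gaussians of variance at least $\kappa^2$. So, with probability at least $1-\delta/2$, all their gaps exceed $\kappa\delta/d^2$. On both events the Davis–Kahan theorem places the eigenvectors within $O(\tau_r)$ of the $e_a$, up to sign and order.

Write an iterate as a multiple of $u=e_a+z$, with $z\perp e_a$ and $\|z\|\le1$. Expand $K(u,\dots,u,\cdot)$ in powers of $z$. The constant term uses entries with at most two distinct indices. The linear term uses off-diagonal entries with at most three. By (5),
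$$K(u,\dots,u,\cdot)=\kappa_ae_a+O\big(\tau_2+\tau_3\|z\|+\|z\|^2\big).$$
We have $\tau_3\le\tau_r$, and initially $\|z\|=O(\tau_r)$. For $C$ large enough, each iteration therefore replaces $\|z\|$ by at most $\|z\|/2+O(\tau_2)$. Step 4 ends with $\|z\|=O(\tau_2)$. Finally, $\hat\Sigma^{1/2}U=A+O(\tau_2)$. ∎

**Remark 4.1 (dimension).** Let $k=4$, let $A$ be orthogonal, and assume $T\ge\Pi_4$ and $\eta\le1$. If computation is ignored, an order-blind estimator achieves error $O((B/\kappa)\tau_4)$ with an absolute constant. So in this case the sufficient length need not grow with $d$.

We use the large sieve inequality of Montgomery and Vaughan [1974]. It states that if $f(t)=\sum_\omega c_\omega e^{2\pi i\omega t}$ has frequencies separated by at least $1/N$ modulo 1, then
$$\Big|\sum_{t\in[T]}|f(t)|^2-T\sum_\omega|c_\omega|^2\Big|\le N\sum_\omega|c_\omega|^2.$$
Apply it to $f=(u^\top As)^2$ with $\|u\|=1$ and $N=\Pi_4$. Since the noise changes the empirical $L_4$ norm of $u^\top x$ by at most $\eta$,
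$$\frac1T\sum_t(u^\top x(t))^4-3=\sum_a\kappa_a(u^\top A_a)^4+O(B\tau_4).$$
The left side is the restriction to the sphere of a quartic form, so it defines a symmetric tensor. Take the tensor $\sum_a\hat\kappa_a\hat A_a^{\otimes4}$, with $\hat A$ orthogonal, that is nearest to it in spectral norm. Auddy and Yuan [2022, Theorem 2.4] show that the components of two such tensors at distance $\Delta$ can be matched with sines of angles at most $17\Delta/|\kappa_a|$. This gives the claim.

**Remark 4.2 (time order).** An algorithm that uses the order and knows the periods needs only $T\ge Cp_1p_2$. Average $x$ over each residue class modulo $p_a$. Along such a class, any other source $s_b$ runs through its whole period every $p_b$ steps, so its average is at most $2p_ap_b/T$ in absolute value. The averaged signal is thus $A_as_a$ up to $O(\tau_2)$ in root mean square. Its leading principal direction estimates $A_a$ to that accuracy.

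### 4.2 Exact Data

*Proof of Theorem 2.4.* Let $x=As$, and let $\Lambda\subset\mathbb R^d$ be the additive group generated by the differences $x(t)-x(t')$ for $t,t'\in[T]$. It is finitely generated and torsion-free, hence free. It depends only on the set of observed points.

The sequence $x(t)-x(1)$ satisfies the integer recurrence with monic polynomial $\prod_a(z^{p_a}-1)$, whose degree is at most $T$. So it lies in $\Lambda$ for every $t\ge1$. By the Chinese remainder theorem, all combinations of source values occur as $t$ varies. Thus $\Lambda$ contains every $A_a(s_a(t)-s_a(t'))$.

It follows that $\Lambda$ spans $\mathbb R^d$ and is preserved by the projection $\pi_a$ onto $A_a$ along the other columns. The same holds for the projections $\pi'_b$ defined by $A'$.

For a homomorphism $v:\Lambda\to\mathbb Z$, define its width
$$w(v)=\max_{t,t'\in[T]}v\big(x(t)-x(t')\big).$$
This nonnegative integer also depends only on the set of observed points. We claim that if $v\pi_b\ne0$ for some $b\ne a$, then $w(v\pi_a)<w(v)$.

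Let $f_b(t)$ be $v\pi_b(x(t)-x(1))$ minus its mean over a period, and let $g=\sum_{b\ne a}f_b$. By the Chinese remainder theorem, $g$ is not identically zero. Choose $t_0\in[p_a]$ maximizing $f_a$. The sequence $j\mapsto g(t_0+jp_a)$ satisfies the recurrence with polynomial
$$\prod_{b\ne a}(1+z+\dots+z^{p_b-1}).$$
This polynomial is monic and has positive coefficients. Its degree $D$ satisfies $t_0+Dp_a\le dP^2\le T$.

Hence either $g(t_0+jp_a)>0$ for some $0\le j\le D$, or all these values are zero. In the second case the recurrence makes $g$ vanish on the whole progression. Since $p_a$ is coprime to the period of $g$, it would then vanish everywhere, a contradiction. Therefore $\max_{[T]}(f_a+g)>\max f_a$. The same argument applies to the minimum, and the claim follows.

Call $v$ *pure* if at most one $v\pi_a$ and at most one $v\pi'_b$ are nonzero. By the claim, applied to $A$ or to $A'$, every $v$ that is not pure is a sum of homomorphisms of smaller width. By induction, every $v$ is a sum of pure ones.

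A pure $v$ has $v\pi_a,v\pi'_b\in\{0,v\}$, so it vanishes on $(\pi_a\pi'_b-\pi'_b\pi_a)\Lambda$. Since $\Lambda$ is free and spans $\mathbb R^d$, all $\pi_a$ commute with all $\pi'_b$. Each $\pi'_b$ is thus diagonal in the basis $(A_a)$. It has rank one, so $A'_b$ is parallel to some $A_a$. ∎

### 4.3 Related Works

The closest work is that of Huang et al. [2015a,b], from which we take the deterministic model and the error measure. Their theorem is an upper bound. Kirimoto et al. [2011] and Forootan and Kusche [2013] study the separation of particular deterministic signals. Schell [2023] proves stability under violations of independence, and Auddy and Yuan [2025] determine the sample complexity for independent observations. We know of no earlier lower bound on the record length for periodic sources that covers all order-blind methods.

Comon [1994] showed that pairwise independent outputs suffice when the true sources are mutually independent and at most one is Gaussian. On a short periodic record this premise fails. Mesters and Zwiernik [2022] obtain identifiability from zero patterns of cumulant tensors. Ribot et al. [2025] show that pairwise mean independence suffices for generic sources, for instance when the fourth cumulants are distinct. These identifiability results concern population laws. Theorem 2.1 is consistent with them because its sources have asymptotically equal marginals. It is a worst-case statement and does not say that typical waveforms are hard.

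Several of our tools are classical. The four-dimensional case of Lemma 3.1 uses the triality of the root system $D_4$, and Lemma 3.2 uses a form of the decomposition of Hoeffding [1948]. Algorithm 1 combines partial traces [Cardoso, 1989], random contractions [Hsu and Kakade, 2013] and fixed-point iteration [Hyvärinen, 1999]. What we add there is the count of how many sources each stage involves. Remark 4.2 is ordinary synchronous averaging.

The proof of Theorem 2.4 begins with a recurrence argument in the style of Fine and Wilf [1965]. It then adapts the proof by Kneser [1954] that lattices decompose uniquely, with width in place of Euclidean length. Width has been used as an ICA contrast by Lee et al. [2006], among others.

## References

A. Auddy and M. Yuan. Perturbation bounds for (nearly) orthogonally decomposable tensors. arXiv:2007.09024, version of January 2022.

A. Auddy and M. Yuan. Large-dimensional independent component analysis: Statistical optimality and computational tractability. *The Annals of Statistics*, 2025.

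J.-F. Cardoso. Source separation using higher order moments. In *ICASSP*, 1989.

P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36(3):287–314, 1994.

N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society*, 16:109–114, 1965.

E. Forootan and J. Kusche. Separation of deterministic signals using independent component analysis (ICA). *Studia Geophysica et Geodaetica*, 57(1):17–26, 2013.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics*, 19:293–325, 1948.

D. Hsu and S. M. Kakade. Learning mixtures of spherical Gaussians: Moment methods and spectral decompositions. In *ITCS*, pages 11–20, 2013.

R. Huang, A. György, and Cs. Szepesvári. Easy data for independent component analysis. NIPS workshop on learning from easy data, 2015a.

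R. Huang, A. György, and Cs. Szepesvári. Deterministic independent component analysis. In *ICML*, pages 2521–2530, 2015b.

A. Hyvärinen. Fast and robust fixed-point algorithms for independent component analysis. *IEEE Transactions on Neural Networks*, 10(3):626–634, 1999.

T. Kirimoto, T. Amishima, and A. Okamura. Separation of mixtures of complex sinusoidal signals with independent component analysis. *IEICE Transactions on Communications*, 94(1):215–221, 2011.

M. Kneser. Zur Theorie der Kristallgitter. *Mathematische Annalen*, 127:105–106, 1954.

J. A. Lee, F. Vrins, and M. Verleysen. Non-orthogonal support-width ICA. In *ESANN*, 2006.

G. Mesters and P. Zwiernik. Non-independent components analysis. arXiv:2206.13668, 2022.

H. L. Montgomery and R. C. Vaughan. Hilbert's inequality. *Journal of the London Mathematical Society (2)*, 8:73–82, 1974.

Á. Ribot, A. Seigal, and P. Zwiernik. Beyond independent component analysis: Identifiability and algorithms. arXiv:2510.07525, 2025.

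A. Schell. A robustness analysis of blind source separation. arXiv:2303.10104, 2023.
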